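# No Room to Compress: Continuous Lossless Primitives Can Need the Full Latent Dimension of a Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical offline reinforcement learning (RL) replaces each chunk of $c$ logged actions by a latent label. Yang et al. (2023) make this step lossless with an invertible flow, whose latent space is as large as the chunk. One might hope for a far smaller latent space if only the final state of the chunk has to be reproduced. We show that this is impossible in general for continuous deterministic encoders and decoders that must work on every chunk. For each action dimension $k$, we construct a smooth deterministic system on the two-sphere with the following property. For every $c$, latent dimension $kc$ reproduces all endpoints, while every code of latent dimension $1\le m<kc$ sends some chunk to the antipode of its true endpoint. Systems with one-dimensional states have no such obstruction.

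We also solve the problem for velocity control on the unit $n$-sphere, $n\ge2$, with step length at most $\rho<\pi$. From a fixed start state, and with simplicial complexes allowed as latent spaces, the infimal worst-case endpoint error in latent dimension $m\ge1$ is exactly $\min\{\pi,(\rho c-\pi\lfloor\frac{m-1}{n-1}\rfloor)_+\}$.

## 1 Introduction

Skill-based offline RL cuts logged trajectories into chunks, labels each chunk with an encoder, and trains a high-level policy on the labels. A decoder turns the chosen label back into actions. For the relabeled data to be trustworthy, executing a label should have the same effect as the chunk that received it.

Lossless Primitive Discovery (LPD; Yang et al. 2023) guarantees this by making the decoder invertible. It thereby gives up compression: with $k$-dimensional actions, the high-level policy acts in dimension $kc$. By comparison, OPAL (Ajay et al. 2021) uses eight latent coordinates for ten steps by default. Invertibility also looks like more than is needed, since many chunks lead to the same state and the decoder could return any of them. This raises a question:

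> *If primitives only have to reproduce the state that a chunk reaches, how far below $kc$ can their latent dimension go?*

In this paper, we show that for continuous deterministic codes, judged on their worst chunk, it may be impossible to remove a single coordinate. In one smooth system with two-dimensional states, latent dimension $kc-1$ has the same worst-case error as a constant decoder, for every $c$ with $kc\ge2$ (Theorem 1). If the code is fixed before the task, a learner that stays on the logged labels can then lose the entire optimal return on expert data (Corollary 1). Two state dimensions are the fewest for which this can happen (Proposition 1).

The obstruction also appears in ordinary systems. For a point with bounded speed on a round sphere, we determine the best error for every latent dimension and skill length (Theorem 3). The upper bounds hold for a fixed start state and use simplicial latent spaces. They come from a general construction whose dimension is governed by the Morse index of geodesics (Theorem 2).

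## 2 Related Work

**Primitive discovery.** Following Nachum et al. (2019), Lemma 3 of Yang et al. (2023) bounds the representation error through an inverse model that assigns latents to behaviors. In LPD, the inverse flow plays this role. Their bound does not involve the latent dimension. We ask which dimension a continuous inverse model needs, under the weaker requirement that only the last state be matched.

**Limits of autoencoders.** Topological obstructions to reconstructing the *input* are known (Batson et al. 2021; Kvalheim and Sontag 2024, 2025). Closest to our setting, Bayer (2026, Corollary 4.4) shows that exact differentiable reconstruction of whole state–input trajectories needs one latent coordinate per degree of freedom. These arguments detect the dimension or homology of the object being reconstructed, which in Theorem 1 is only a two-sphere. Soh and Lim (2026) study a different barrier, caused by disconnected sets of valid actions. We know of no earlier lower bound that grows with $c$ when only the endpoint is preserved.

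**Path spaces.** Farber (2003) used the path fibration to obstruct continuous motion planners. Our codes are more flexible than planners, because the decoder also receives information about the original path. We use the loop space homology of Serre (1951) and Bott and Samelson (1953), and the polygonal Morse theory of Milnor (1963). Measuring families of paths by dimension and width is an idea of Gromov (1988). The last step of Lemma 1 adapts the homological argument of Kvalheim and Sontag (2024). Proposition 1 uses the Reeb graph construction in the form of Singh, Mémoli and Carlsson (2007).

## 3 Preliminaries

We consider deterministic dynamics $s_t=F(s_{t-1},a_t)$. The state space $(\mathcal S,d)$ is a compact metric space, the action set $\mathcal A\subset\mathbb R^k$ is compact and convex, and $F$ is continuous. We fix a start state $s_0$. A *chunk* is an element $a\in\mathcal A^c$, and $E(a)=s_c$ is its endpoint.

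**Definition 1 (Continuous code).** A code of latent dimension $m$ consists of a simplicial complex $\mathcal Z$ of dimension at most $m$ and continuous maps $q:\mathcal A^c\to\mathcal Z$ and $f:\mathcal Z\to\mathcal A^c$. Its error is
$$\max_{a\in\mathcal A^c} d\big(E(f(q(a))),E(a)\big).$$
We write $\varepsilon^*(c,m)$ for the infimum of the error over all such codes.

The latent space may be $\mathbb R^m$ or any smooth $m$-manifold. The code may depend on $F$ and $s_0$, and has no capacity limit. The definition covers encoders that read intermediate states, since these are continuous functions of $a$. It covers continuous deterministic closed-loop decoders, since rolling one out defines a continuous $f$. An invertible flow has $m=kc$ and error zero.

When $\mathcal S$ is a closed connected Riemannian manifold $M$, we write $i_M$ for its injectivity radius. Let $P$ be the space of continuous paths $[0,1]\to M$ starting at $s_0$, and let $P_V$ consist of those ending in $V\subset M$. The loop space is $\Omega M=P_{\{s_0\}}$. Concatenation is denoted by $*$ and reversal by a bar. A *lift* is a continuous map $\Gamma:\mathcal A^c\to P$ such that $\Gamma(a)$ ends at $E(a)$.

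The endpoint map $P\to M$ is a fibration. Hence $P_{\{y\}}\subset P_V$ is a homotopy equivalence whenever $V$ is a contractible open set containing $y$.

**Definition 2 (Velocity control).** Let $M\subset\mathbb R^k$ be isometrically embedded, of dimension $n$, and let $0<\rho<i_M$. The action set is the closed ball of radius $\rho$ in $\mathbb R^k$, and $F(s,a)=\exp_s(\Pi_sa)$, where $\Pi_s$ is the orthogonal projection onto $T_sM$.

Here a chunk traces a geodesic polygon with $c$ sides of length at most $\rho$. Traversing each side in time $1/c$ defines a lift $\Gamma$. Conversely, such a polygon with vertices $x_0=s_0,x_1,\dots,x_c$ is traced by the chunk $\Lambda(x)=(\log_{x_{t-1}}x_t)_{t=1}^c$.

## 4 Theoretical Analysis

The lower bound has three parts. We show that an accurate code must preserve homology classes of paths, identify such classes on spheres, and build a system that produces one extra degree of homology with each scalar action. All proofs are in the Appendix.

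A code is asked only to preserve endpoints. However, the set of chunks is contractible, and this forces the code to preserve families of paths up to homotopy as well.

**Lemma 1.** *Let $\mathcal S=M$ and let $\Gamma$ be a lift. Let $X\subset\mathcal A^c$ be compact and convex, and let $\sigma:\Sigma\to X$ be a continuous map from a finite complex. Let $0<r\le i_M$, and let $V\subset M$ be an open set containing the open $r$-ball around every point of $E(\sigma(\Sigma))$. Suppose that, for some $j\ge1$ and some coefficient field,*
$$(\Gamma\sigma)_*:H_j(\Sigma)\to H_j(P_V)\quad\text{is nonzero.}$$
*Then every code of latent dimension $j$ has a chunk $a\in X$ with $d(E(f(q(a))),E(a))\ge r$.*

On the unit sphere $S^n$, take $s_0$ to be the north pole $\mathsf N$. For $v$ on the equator $S^{n-1}$, let $\mu_v$ be the meridian from $\mathsf N$ to $-\mathsf N$ through $v$. Each free choice of a meridian contributes $n-1$ degrees of homology.

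**Lemma 2.** *Let $n\ge2$. Consider the paths that follow a fixed number of meridians $\mu_{v_1}*\bar\mu_{v_2}*\mu_{v_3}*\cdots$, and then one fixed path ending at $y$. Let $l\ge1$ of the $v_i$ range independently over $S^{n-1}$, and fix the others. This family represents a nonzero class in $H_{l(n-1)}(P_V;\mathbb F_2)$, where $V=S^n\setminus\{-y\}$.*

A choice of meridian on $S^2$ is a circle of possibilities, whereas a scalar action only ranges over an interval. Our system forms each circle from one new action and the current state.

Identify the equatorial plane of $S^2$ with $\mathbb C$. Let $G_\varphi$ be the rotation about the second axis for which
$$\alpha(\varphi):=G_\varphi\mathsf N=(\sin\varphi,0,\cos\varphi).$$
For $b\in\mathbb C$, let $B(b)$ be the rotation with rotation vector $\mathsf N\times b$. It moves $\mathsf N$ a distance $|b|$ along the great circle in direction $b$. Choose smooth maps $u:S^2\to\mathbb R$, $h:\mathbb C\to\mathbb R$ and $b:\mathbb C\to\mathbb C$ such that

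- $u(\alpha(\varphi))=\varphi$ for $|\varphi|\le1$;
- $h(w)=3|w|-2$ and $b(w)=\pi w/|w|$ for $|w|\ge1/3$.

For $a\in[-1,1]$, define
$$F(s,a)=G_{h(w)}\,G_\pi\,B(b(w))\,G_{-u(s)}\,s,\qquad w=u(s)+ia. \tag{1}$$

Performing the four rotations one after another, each gradually from the identity, gives a path from $s$ to $F(s,a)$ that is continuous in $(s,a)$. Concatenating these paths defines a lift $\Gamma$. If $s=\alpha(\varphi)$ with $|\varphi|\le1$ and $|w|\ge1/3$, the path of one step is
$$\alpha(\varphi)\xrightarrow{\ \text{along }\alpha\ }\mathsf N\xrightarrow{\ \mu_{w/|w|}\ }-\mathsf N\xrightarrow{\ \bar\mu_{-1}\ }\mathsf N\xrightarrow{\ \text{along }\alpha\ }\alpha(3|w|-2). \tag{2}$$
The modulus of $w$ determines the next state. Its argument selects a meridian and is then forgotten.

**Lemma 3.** *For system (1) and every $m\ge1$, there is a continuous map $\sigma:(S^1)^m\to[-1,1]^{m+1}$ whose chunks all end at $\mathsf N$. The family $\Gamma\sigma(v_2,\dots,v_{m+1})$ is homotopic, with endpoints fixed, to*
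$$\mu_{i}*\bar\mu_{-1}*\mu_{v_2}*\bar\mu_{-1}*\cdots*\mu_{v_{m+1}}*\bar\mu_{-1}.$$

For $k$-dimensional actions, let one step apply (1) to the $k$ coordinates in turn. Combining the three lemmas gives our main result.

**Theorem 1.** *For every $k\ge1$, this smooth system with $\mathcal S=S^2$ and $\mathcal A=[-1,1]^k$ has the following property. For every $c$ and $1\le m<kc$, every code of latent dimension $m$ has a chunk $a$ with*
$$E(f(q(a)))=-E(a).$$
*Such a chunk exists for any prescribed values of the last $kc-m-1$ scalar coordinates. In particular,*
$$\varepsilon^*(c,m)=\begin{cases}\pi,&1\le m<kc,\\ 0,&m\ge kc.\end{cases}$$

The error $\pi$ is the diameter of the state space. Thus the latent dimension of LPD is exactly optimal among continuous codes in this system, at every tolerance below the trivial one. The antipodal chunks project onto a cube of dimension $kc-m-1$, so their Hausdorff codimension is at most $m+1$, however long the skills are.

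To express the loss as a return, add a step counter to the state. The system runs for $c$ steps without reward and then freezes. In task $p\in S^2$, it afterwards earns $r_{\max}(1+\langle p,s_c\rangle)/2$ per step, with discount $\gamma$.

Call a high-level policy *in-sample* if, at $s_0$, it plays only labels that occur there in the relabeled data. Behavior cloning and the advantage-weighted step of IQL (Kostrikov et al. 2022) return such policies when their policy class is unrestricted.

**Corollary 1.** *Fix a code of latent dimension $1\le m<kc$ before the task is chosen. There are a task and an optimal demonstration such that, given any number of copies of the demonstration, every in-sample policy has*
$$\mathrm{SubOpt}=J(\pi^*)=\frac{\gamma^c r_{\max}}{1-\gamma}.$$
*With an invertible flow in place of the code, every in-sample policy is optimal.*

## 5 Method

We now construct compressed codes in two settings. The first shows that the state dimension in Theorem 1 is minimal.

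**Proposition 1.** *If $\mathcal S$ has covering dimension at most one, then $\varepsilon^*(c,1)=0$ for all continuous dynamics and all $c$.*

The proof applies to any continuous scalar outcome of a chunk, such as the return of a single known task. This is why Corollary 1 fixes the code before the task.

For velocity control, we compress a polygon by tightening it with its endpoints held fixed. The encoder has three stages:

1. Cut the path to a prescribed length and resample it.
2. Run the negative gradient flow of the polygon's energy for a long, fixed time.
3. Map the result to the nerve of a fine cover of the flow's attractor.

The decoder interpolates between chunks stored at the vertices of the nerve. Near a geodesic, the attractor extends only along the $n$ endpoint directions and the directions in which the energy has nonpositive second variation. This gives the following bound.

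**Theorem 2.** *Consider velocity control on a closed real-analytic Riemannian $n$-manifold, and let $\ell>0$. Suppose every geodesic from $s_0$ of length less than $\ell$ has at most $\iota$ points conjugate to $s_0$, counted with multiplicity and including its endpoint. Then*
$$\varepsilon^*(c,n+\iota)\le(\rho c-\ell)_+.$$

The latent spaces in both results are finite complexes. If a Euclidean latent space is required, dimension $2m+1$ suffices in place of $m$. Embed the complex in $\mathbb R^{2m+1}$, extend the decoder by Tietze's theorem, and project its output onto $\mathcal A^c$.

## 6 Examples

**Round spheres.** Here Lemma 1 and Theorem 2 match exactly.

**Theorem 3.** *For velocity control on the unit sphere $S^n$ with $n\ge2$ and $0<\rho<\pi$, and for all $c,m\ge1$,*
$$\varepsilon^*(c,m)=\min\left\{\pi,\ \Big(\rho c-\pi\Big\lfloor\frac{m-1}{n-1}\Big\rfloor\Big)_+\right\}.$$

Arbitrarily small error is therefore possible exactly when
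$$m\ge(n-1)\lceil\rho c/\pi\rceil+1.$$
Each further half turn that a skill can make costs $n-1$ latent dimensions. For attitude control with unit quaternions, the threshold is $2\lceil\rho c/\pi\rceil+1$, out of $3c$ degrees of freedom.

**Other state spaces.** Whether the dimension must grow with $c$ depends on the geometry and topology of $M$.

**Proposition 2.** *Consider velocity control on a closed connected Riemannian $n$-manifold $M$.*

1. *If the metric is real-analytic and has nonpositive sectional curvature, then $\varepsilon^*(c,n)=0$ for every $c$.*
2. *If $\pi_i(M)\ne0$ for some $i\ge2$, then for each $m$ we have $\varepsilon^*(c,m)\ge i_M$ for all sufficiently large $c$.*

Thus $n$ independently driven revolute joints, whose state space is a flat torus, admit arbitrarily long skills with $n$ latent dimensions. A rigid body with state space $SO(3)$ admits no bound independent of $c$.

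## 7 Conclusion

For continuous codes that must handle every chunk, the latent dimension of LPD cannot be reduced in general, even when only a two-dimensional endpoint has to be reproduced. On round spheres, we found exactly how much compression is possible.

These results concern representation in deterministic systems and do not address the statistical rates of Yang et al. Both continuity and the worst-case criterion matter. A discontinuous encoder can round the endpoint to a finite net and store one chunk per net point. We make no claim about randomized encoders, and the chunks on which a continuous code fails may have small probability under a given dataset. Whether Theorem 1 has an analogue with a planar state space remains open.

## Appendix: Missing Proofs

We begin with an auxiliary lemma that turns paths into chunks.

**Lemma 4.** *Consider velocity control and a continuous family $\nu:\Sigma\to P$. Suppose that on each interval $[\frac{t-1}{c},\frac tc]$, every path in the family stays within distance $\rho$ of its position at time $\frac{t-1}{c}$. Then there is a continuous $\sigma:\Sigma\to\mathcal A^c$ such that $\Gamma\sigma$ is homotopic to $\nu$ with endpoints fixed.*

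*Proof.* Sample each path at the times $t/c$ and apply $\Lambda$. At stage $\tau\in[0,1]$ of the homotopy, replace the first fraction $\tau$ of each piece by the minimizing geodesic with the same ends. This geodesic is unique and varies continuously because $\rho<i_M$. ∎

### A.1 Proof of Lemma 1

Write $g=f\circ q$, and suppose $d(E(g(a)),E(a))<r$ for every $a\in X$. Let $\eta_a$ be the minimizing geodesic from $E(g(a))$ to $E(a)$. It is continuous in $a$ because $r\le i_M$. Define
$$\Gamma'(a)=\Gamma(g(a))*\eta_a,\qquad \omega_a=\Gamma(a)*\overline{\Gamma'(a)}\in\Omega M.$$
Since $X$ is contractible, $a\mapsto\omega_a$ is homotopic to a constant map, with value $\omega$ say. Hence
$$\Gamma(a)\simeq\omega_a*\Gamma'(a)\simeq\omega*\Gamma'(a),$$
by homotopies that are continuous in $a\in X$ and keep the endpoint $E(a)$ fixed.

For $a\in\sigma(\Sigma)$, the geodesic $\eta_a$ lies in $V$. Shrinking it to its initial point shows that
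$$\Gamma\sigma\simeq\omega*(\Gamma fq\sigma)\quad\text{as maps }\Sigma\to P_V. \tag{3}$$

Let $U=(E\circ f)^{-1}(V)$, an open subset of $\mathcal Z$ containing $q\sigma(\Sigma)$. The right side of (3) is the composite of $q\sigma:\Sigma\to U$ with the continuous map $U\to P_V$ given by $z\mapsto\omega*\Gamma(f(z))$. By hypothesis, some $\xi\in H_j(\Sigma)$ therefore has $(q\sigma)_*\xi\ne0$ in $H_j(U)$.

The compact set $q(X)$ lies in a finite subcomplex $\mathcal Z_0$. After subdivision, $\mathcal Z_0$ has a subcomplex $L$ with $q\sigma(\Sigma)\subset L\subset U$. The class $(q\sigma)_*\xi$ is nonzero in $H_j(L)$, since its image in $H_j(U)$ is nonzero. It vanishes in $H_j(\mathcal Z_0)$, since $q\sigma$ factors through the contractible set $X$ and $j\ge1$.

However, $\dim\mathcal Z_0\le j$ gives $H_{j+1}(\mathcal Z_0,L)=0$. The exact sequence of the pair then makes $H_j(L)\to H_j(\mathcal Z_0)$ injective, a contradiction. ∎

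### A.2 Proof of Lemma 2

We use the theorem of Bott and Samelson (1953): for $n\ge2$, the ring $H_*(\Omega S^n;\mathbb F_2)$, with product induced by concatenation, is the polynomial ring $\mathbb F_2[x]$ with $\deg x=n-1$. The generator is represented by any family $S^{n-1}\to\Omega S^n$ whose evaluation map $S^{n-1}\times S^1\to S^n$ has degree $\pm1$.

Fix a point $e$ on the equator and put $\beta_v=\mu_v*\bar\mu_e$. The first halves of these loops sweep the sphere once, and the second halves do not depend on $v$. So $v\mapsto\beta_v$ represents $x$, and so does $v\mapsto\bar\beta_v=\mu_e*\bar\mu_v$.

In the given family, insert the backtracking path $\bar\mu_e*\mu_e$ after each downward meridian. This does not change the homotopy class of the family. It rewrites the family as $\beta_{v_1}*\bar\beta_{v_2}*\cdots$, followed by a fixed path from $\mathsf N$ to $y$.

Each varying loop contributes a factor $x$. Each fixed loop contributes the unit, because $\Omega S^n$ is path connected. The product is $x^l\ne0$. Appending the fixed path is a homotopy equivalence $\Omega S^n\to P_{\{y\}}$, and the inclusion $P_{\{y\}}\subset P_V$ is one because $V$ is contractible. ∎

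### A.3 Proof of Lemma 3

Given $v_2,\dots,v_{m+1}\in S^1$, set $v_1=i$ and $\varphi_{m+1}=0$. For $t=m+1,\dots,1$, define recursively
$$w_t=\frac{2+\varphi_t}{3}\,v_t,\qquad \varphi_{t-1}=\operatorname{Re}w_t,\qquad a_t=\operatorname{Im}w_t.$$
If $|\varphi_t|\le1$, then $1/3\le|w_t|\le1$, so $|\varphi_{t-1}|\le1$ and $|a_t|\le1$. Thus $\sigma(v_2,\dots,v_{m+1})=(a_1,\dots,a_{m+1})$ is a continuous family of chunks. Since $v_1=i$, we have $\varphi_0=0$ and $s_0=\alpha(\varphi_0)$.

Suppose $s_{t-1}=\alpha(\varphi_{t-1})$. Then the number $w$ in (1) equals $w_t$. By (2), the step uses the meridian $\mu_{v_t}$ and ends at $\alpha(3|w_t|-2)=\alpha(\varphi_t)$. By induction, the chunk ends at $\alpha(0)=\mathsf N$.

The last arc of step $t$ runs along $\alpha$ from $\mathsf N$ to $\alpha(\varphi_t)$, and the first arc of step $t+1$ retraces it. Shrinking all these backtracks is a homotopy that is continuous in the parameters. The first arc of the first step and the last arc of the last step are constant. What remains is the stated concatenation. ∎

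### A.4 Proof of Theorem 1

A chunk of $c$ steps with $k$-dimensional actions is a chunk of $kc$ scalar steps, so we may assume $k=1$.

Let $1\le m<c$, and prescribe the last $c-m-1$ actions. Let $X$ be the convex set of chunks with these last actions. Append the prescribed actions to the family of Lemma 3, obtaining $\sigma:(S^1)^m\to X$.

Every chunk in this family is at $\mathsf N$ after $m+1$ steps. The rest of its lifted path is therefore a fixed path, ending at some point $y$. By Lemmas 2 and 3, $\Gamma\sigma$ represents a nonzero class in $H_m(P_V;\mathbb F_2)$, where $V=S^2\setminus\{-y\}$.

The set $V$ is the open ball of radius $\pi=i_{S^2}$ around $y$. Lemma 1 gives a chunk in $X$ with error at least $\pi$, which means that its two endpoints are antipodal. For $m\ge c$, the identity code has error zero. ∎

### A.5 Proof of Corollary 1

Take the chunk $a$ from Theorem 1 and let $p=E(a)$. Executing $a$ earns the maximal reward $r_{\max}$ at every time from $c$ onward, so it is optimal.

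The only label at $s_0$ in the data is $q(a)$. An in-sample policy therefore executes $f(q(a))$, freezes at $-p$, and earns nothing. With an invertible flow, it executes $a$ itself. ∎

### A.6 Proof of Proposition 1

Fix $\eta>0$. Choose a finite open cover of $\mathcal S$ by sets of diameter at most $\eta$, with no point in more than two of them. The connected components of their preimages under $E$ are open and path connected, and they cover $\mathcal A^c$.

Take a finite subcover $(W_i)$ of these components. No chunk lies in more than two of its members, so its nerve $\mathcal Z$ is a graph. Let $q:\mathcal A^c\to\mathcal Z$ be given by a subordinate partition of unity.

Let $f$ send vertex $i$ to a point of $W_i$. Let it send each edge $ij$ to a path joining the two chosen points inside the path connected set $W_i\cup W_j$.

For every chunk $a$, both $a$ and $f(q(a))$ then lie in a common $W_i$. Their endpoints are within distance $\eta$ of each other. ∎

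### A.7 Proof of Theorem 2

Put $D=n+\iota$. Fix $\lambda\in(0,1]$ with $\lambda\rho c<\ell$, and define the compact set
$$Y=\{x\in M^c:\ d(x_{t-1},x_t)\le\lambda\rho\text{ for all }t\},\qquad x_0=s_0.$$
The path $\Gamma(a)$ is $\rho c$-Lipschitz. Hence $T(a)_t=\Gamma(a)(\lambda t/c)$ defines a continuous map $T:\mathcal A^c\to Y$ with
$$d(T(a)_c,E(a))\le(1-\lambda)\rho c. \tag{4}$$

**The flow.** On the open set of polygons whose sides are shorter than $i_M$, consider
$$\dot x_t=\log_{x_t}x_{t-1}+\log_{x_t}x_{t+1}\quad(1\le t<c),\qquad \dot x_0=\dot x_c=0.$$
For fixed $x_c$, this is the negative gradient flow of the analytic function $\frac12\sum_t d_t^2$, where $d_t=d(x_{t-1},x_t)$. We have
$$\tfrac{d}{d\tau}\tfrac12d_t^2=-\langle\dot x_t,\log_{x_t}x_{t-1}\rangle-\langle\dot x_{t-1},\log_{x_{t-1}}x_t\rangle.$$

Suppose side $t$ is a longest side. The first inner product is zero if $t=c$, and otherwise is at least $d_t^2-d_td_{t+1}\ge0$. The second is nonnegative in the same way. Thus $\max_t d_t$ does not increase, and the flow $\Phi_\tau$ maps $Y$ into itself for all $\tau\ge0$.

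Let $K=\bigcap_{\tau\ge0}\Phi_\tau(Y)$. These compact sets are nested, so every neighborhood of $K$ contains $\Phi_\tau(Y)$ for all large $\tau$.

**The dimension of the attractor.** The equilibria in $Y$ are equally spaced samples of geodesics of length at most $\lambda\rho c<\ell$. At an equilibrium, the linearized vector field is block triangular. One diagonal block is minus the Hessian of the energy in $x_1,\dots,x_{c-1}$, and the other is an $n\times n$ zero block.

All sides are shorter than $i_M$, so this Hessian has the index and nullity of the geodesic. By the Morse index theorem, their sum is the number of conjugate points, counted with multiplicity and including the endpoint (Milnor 1963, §§14–16). Hence the derivative of $\Phi_1$ at the equilibrium has at most $D$ eigenvalues of modulus at least one.

We use three standard results.

- A gradient trajectory of an analytic function that stays in a compact set converges to a critical point (Łojasiewicz 1984).
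- Suppose a smooth local diffeomorphism has at most $D$ eigenvalues of modulus at least one at a fixed point $e$. Then there are an open neighborhood $O_e$ and an embedded closed disc $W_e$ of dimension at most $D$ that contains every point whose entire backward orbit lies in $O_e$ (Shub 1987, Theorem III.7, applied to the inverse map).
- A separable metric space that is a countable union of closed sets of covering dimension at most $D$ has covering dimension at most $D$ (Engelking 1978).

Cover the compact set of equilibria in $Y$ by finitely many sets $O_e$. Every point of $K$ has a complete backward orbit in $Y$. This orbit converges to an equilibrium, so it eventually stays in one of the chosen $O_e$. Consequently
$$K\subset\bigcup_e\ \bigcup_{i=0}^\infty\Phi_i(W_e\cap Y).$$
Each set on the right is compact and homeomorphic to a subset of $W_e$. Therefore $\dim K\le D$.

**The code.** The map $\Lambda$ is continuous and injective on $Y$, so the compact set $\Lambda(K)\subset\mathcal A^c$ has dimension at most $D$. Given $\eta>0$, cover it by finitely many nonempty open subsets of $\mathcal A^c$ of diameter at most $\eta$, with no point in more than $D+1$ of them. Such a cover is obtained by thickening a fine relatively open cover without changing its intersection pattern.

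Let $O$ be the union of these sets and let $\mathcal Z$ be their nerve, so that $\dim\mathcal Z\le D$. Let $\psi:O\to\mathcal Z$ be given by a subordinate partition of unity. Define $f$ by sending each vertex to a point of its open set and extending affinely. By convexity, $f$ takes values in $\mathcal A^c$, and $\|f(\psi(a))-a\|\le\eta$ for all $a\in O$.

Choose $\tau$ so large that $\Lambda(\Phi_\tau(Y))\subset O$, and put
$$q=\psi\circ\Lambda\circ\Phi_\tau\circ T.$$
The flow fixes the last vertex, so the chunk $\Lambda(\Phi_\tau(T(a)))$ ends at $T(a)_c$. By (4), the error of the code is at most $(1-\lambda)\rho c$ plus the modulus of continuity of $E$ at $\eta$. Letting $\eta\to0$ and $\lambda\uparrow\min\{1,\ell/(\rho c)\}$ completes the proof. ∎

### A.8 Proof of Theorem 3

By symmetry, take $s_0=\mathsf N$. Let $\kappa=\lfloor\frac{m-1}{n-1}\rfloor$, so that
$$\kappa(n-1)+1\le m\le(\kappa+1)(n-1).$$

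**Upper bound.** No error exceeds $\pi$. If $\kappa=0$, the decoder that always returns the zero chunk has error at most $\rho c$.

If $\kappa\ge1$, a geodesic of length less than $\kappa\pi$ has at most $\kappa-1$ conjugate points, each of multiplicity $n-1$. Apply Theorem 2 with $\ell=\kappa\pi$ and $\iota=(\kappa-1)(n-1)$. Since $n+\iota=\kappa(n-1)+1\le m$, we obtain $\varepsilon^*(c,m)\le(\rho c-\kappa\pi)_+$.

**Lower bound.** We may assume that $r=\min\{\pi,\rho c-\kappa\pi\}$ is positive. For $(v_1,\dots,v_{\kappa+1})\in(S^{n-1})^{\kappa+1}$, follow $\mu_{v_1}*\bar\mu_{v_2}*\cdots$ at constant speed, and stop after length $\kappa\pi+r\le\rho c$. By Lemma 4, a family of chunks $\sigma$ realizes these paths up to a homotopy that fixes endpoints.

Let $p=(-1)^\kappa\mathsf N$ be the pole at which the last leg starts, and let $V=S^n\setminus\{p\}$. Every endpoint is at distance $r$ from $p$, so its open $r$-ball lies in $V$.

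Extending the last leg to a full meridian is a homotopy within $P_V$. By Lemma 2 with $y=-p$, the family represents a nonzero class of degree $(\kappa+1)(n-1)\ge m$. Lemma 1, with $X=\mathcal A^c$, gives $\varepsilon^*(c,m)\ge r$. ∎

### A.9 Proof of Proposition 2

In nonpositive curvature, geodesics have no conjugate points. The first claim is Theorem 2 with $\iota=0$ and $\ell=\rho c$.

For the second claim, we recall Serre's argument that $\Omega M$ has homology in arbitrarily high degrees. The universal cover $\widetilde M$ is simply connected and not contractible, so it has nonzero reduced homology over some field. Let $j_1\ge2$ be its top nonzero degree over that field.

If the homology of $\Omega\widetilde M$ had a top degree $j_2$, the nonzero term $H_{j_1}(\widetilde M)\otimes H_{j_2}(\Omega\widetilde M)$ would survive in the spectral sequence of the path fibration. This is impossible, because the total space is contractible. Since $\Omega\widetilde M$ is a component of $\Omega M$, we have $H_j(\Omega M)\ne0$ for some $j\ge\max\{m,1\}$.

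Represent a nonzero class by a map from a finite complex to $\Omega M$. This compact family of loops is equicontinuous, so Lemma 4 applies for all sufficiently large $c$. The open ball $V$ of radius $i_M$ around $s_0$ is contractible, so the class remains nonzero in $H_j(P_V)$. Lemma 1, with $X=\mathcal A^c$ and $r=i_M$, gives $\varepsilon^*(c,m)\ge i_M$. ∎
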